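# High Breakdown Is Hard: Worst-Case Limits for PENSE and for All Equivariant Regression Estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

High-breakdown regression estimators, such as the penalized elastic net S-estimator (PENSE), are computed in practice by refining a few starting values. Several robust objective functions are known to be hard to minimize, but a better start or a different estimator might still be both fast and provably robust. We rule this out in the worst case over designs. If NP ⊄ BPP, then for every $\epsilon>0$, every regression and scale equivariant estimator that is computable in polynomial time has breakdown point below $\epsilon$ at some noiseless samples whose design is in general position. This holds for every fixed integer ratio $n/p\ge2$ of observations to coefficients, and with outliers in the response only. Under the randomized exponential time hypothesis, and with $n$ a fixed power of $p$, the breakdown point falls below $p^{-c}$ for some $c>0$ that depends on the running time and on that power. A simple estimator attains about $1/p$. We also show that if NP ⊄ BPP, the PENSE objective, with the penalty level as part of the input, cannot be approximated in polynomial time even within an exponential factor. The proofs rest on a new randomized reduction, which shows that decoding a real linear code is NP-hard at every fixed fraction of its minimum distance.

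# 1 Introduction

Studies that search for molecular biomarkers relate a clinical outcome to many measured features, and a few faulty samples can distort the whole fit. Robust regression estimators are meant to prevent this. Their standard guarantee is the breakdown point [1], the fraction of the data that can be replaced without making the estimate unbounded. Least median of squares [2], S-estimators [3] and MM-estimators [4] have breakdown points near 50%. This guarantee needs no model for the covariates, which only have to be in general position. Cohen Freue et al. [5] combined an S-estimator with an elastic net penalty to obtain PENSE, and used it to select proteomic biomarkers.

The theory of these estimators concerns global minimizers of non-convex functions, whereas software returns a local minimizer reached from a short list of starts. The starts usually come from random subsamples or from the principal sensitivity components of Peña and Yohai [6], which were adapted to the elastic net in [5]. Hawkins and Olive [7] showed that resampling algorithms need not inherit the properties of the estimators they approximate. Exact algorithms have worst-case cost $n^{O(p)}$ [8], and new starting strategies continue to appear [9]. Cohen Freue et al. attribute the cost of robust estimation to the non-convexity of the loss. We ask whether a positive breakdown point is itself expensive, however the estimator is defined.

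Earlier hardness results do not answer this question. Bernholt [10] proved NP-hardness for a list of particular estimators. Guruswami and Raghavendra [11] proved that it is hard to satisfy even a small part of an almost satisfiable system of real linear equations. Hardt and Moitra [12] obtained a sharp threshold for robust subspace recovery under the small set expansion hypothesis. The instances in [11, 12] are built from sparse vectors and are far from general position, so a high-breakdown estimator is not obliged to solve them.

The obstacle is familiar in coding theory. A breakdown guarantee only forces an estimator to correct fewer errors than half the minimum distance of the code spanned by the design. Dumer et al. [13] proved hardness of decoding over finite fields at every fraction of the minimum distance *above* one half. We are not aware of an earlier NP-hardness result below one half. In the other direction, polynomial-time robust estimators exist under distributional assumptions on the design [14, 15, 16].

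In this paper we construct hard regression problems whose design is in general position and whose fraction of outliers is arbitrarily small. It follows that, unless NP ⊆ BPP, no polynomial-time equivariant estimator has a breakdown point bounded away from zero over all such designs. We also derive versions of this conclusion for penalized estimators and for scatter matrices.

The closest earlier techniques are those of Austrin and Khot [17] and Bhattiprolu et al. [18]. They prove hardness of finding sparse codewords using the fact that tensors of rank at least two have larger support than tensors of rank one. Our new step, Lemma 3.2, makes this advantage recur at every degree of a polynomial lift. This separates the true solution from *every* competitor by a factor exponential in the degree.

Section 2 describes the estimators and the model of computation. Section 3 presents the construction, and Section 4 states its consequences. Section 5 concludes. All proofs are in the Appendix (Section 6).

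# 2 PENSE and the exact fit problem

Consider the linear model $y=X\beta_0+e$, where $X$ is an $n\times p$ matrix with rows $x_i^\intercal$. We use the usual condition of general position:

X0. The first column of $X$ consists of ones, and every $p$ rows of $X$ are linearly independent.

For $\lambda>0$ and $\alpha\in[0,1]$, PENSE minimizes

$$\mathcal L_{\rm PS}(\beta)=\hat\sigma(\beta)^2+\lambda\sum_{j=2}^p\Big(\tfrac12(1-\alpha)\beta_j^2+\alpha|\beta_j|\Big),$$

where

$$\hat\sigma(\beta)=\inf\Big\{s>0:\ \frac1n\sum_{i=1}^n\rho\Big(\frac{y_i-x_i^\intercal\beta}{s}\Big)\le\delta\Big\}.$$

Here $\rho$ is even and nondecreasing on $[0,\infty)$, with $\rho(0)=0$ and $\rho(t)=1$ for $|t|\ge c_\rho$. Tukey's bisquare is an example.

The simplest task for a robust estimator is to fit data that have outliers but no noise. For $0<\epsilon\le1/4$, we call rational data $(X,y)$ an *$\epsilon$-sample* if [X0] holds, $n\ge2p$, and $y=X\beta_0+e$ where $e$ has at most $\epsilon n$ nonzero entries. The vector $\beta_0$ is unique, because two candidates would agree on at least $n/2\ge p$ rows. The sample is *binary* if $\beta_0\in\{0,1\}^p$.

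## 2.1 Algorithms

Running times are measured in terms of the bit length $\ell$ of the input. Algorithms may be randomized unless we say otherwise. They may draw uniform integers from any range, which fair coins simulate with negligible error.

An algorithm *recovers* a class of $\epsilon$-samples if, on each of them, it returns $\beta_0$ with probability at least $1/2$. A regression estimator is *computable in polynomial time* if a polynomial-time algorithm approximates all its coordinates within $1/3$, with probability at least $1/2$.

Each of our lower bounds uses one of two standard assumptions.

C0. NP ⊄ BPP. That is, 3SAT has no randomized polynomial-time algorithm.

C1. For some $c>0$, no randomized algorithm decides 3SAT on $k$ variables in time $O(2^{ck})$.

Condition [C1] is the randomized exponential time hypothesis [20], and it implies [C0].

## 2.2 Initial estimator

We call an estimator *equivariant* if it is regression and scale equivariant:

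$$\hat\beta(X,ty+X\gamma)=t\hat\beta(X,y)+\gamma\qquad\text{for all }t>0,\ \gamma\in\mathbb R^p. \tag{1}$$

Its breakdown point $\epsilon^*(\hat\beta;Z)$ at a sample $Z$ is the largest $m/n$ such that $\hat\beta$ stays bounded over all replacements of at most $m$ observations.

A small breakdown point is easy to guarantee by partitioning the data, an idea also used by Rousseeuw [21]. Let $n=Rp$ and split the rows into $R$ blocks of size $p$. Fit each nonsingular block exactly. Among these fits, keep the first one that minimizes the $\lceil3n/4\rceil$-th smallest absolute residual.

**Lemma 2.1.** *This estimator is equivariant and computable in polynomial time. If [X0] holds, $p\ge4$ and $R\ge2$, its breakdown point is at least $1/p-1/n$.*

# 3 A new family of hard samples

We start from a 3SAT formula. Introduce one unknown for each variable and two slack unknowns for each clause. Give every unknown $v_j$ a complement $v_j'$, with $v_j+v_j'=1$. For each clause, require that its three literals sum to one plus its two slack unknowns.

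The result is an integer system $Av=b$ in $k$ unknowns, where $k$ is linear in the number of variables and clauses. Its nonnegative integer solutions are all binary, and one exists exactly when the formula is satisfiable. We call it a *clause system*.

## 3.1 Seeds

Index the coordinates of $\mathbb R^{N+1}$ by $0,\dots,N$. A *Boolean point* is a vector with binary entries whose coordinate $0$ equals one. A *seed of spread $\kappa>0$* is a triple $(N,\omega,\mathcal C)$, where $1\le\omega\le N$ and $\mathcal C\subseteq\mathbb R^{N+1}$ is a subspace given by integer equations, such that:

S0. $\mathcal C$ contains exactly one Boolean point $z^*$, and at most $\omega$ of $z_1^*,\dots,z_N^*$ equal one.

S1. Every nonzero $u\in\mathcal C$ with $u_0=0$ has at least $\kappa\omega$ nonzero entries.

**Lemma 3.1.** *In each of the two settings below, a randomized algorithm maps a clause system to a list of triples. If the system has a binary solution, then with probability at least $1/8$ some triple is a seed whose point $z^*$ yields such a solution in polynomial time.*

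*i) For any fixed integer $j_0\ge4$, the time is polynomial in $k$, the spread is $1/12$, $\omega\ge k$ and $N\ge\omega^{j_0}$.*

*ii) For any fixed rational $\eta\in(0,1/4)$, the time is $(5e/\eta)^{\eta k}k^{O(1)}$, the spread depends only on $\eta$, and $N=\omega=k$.*

The ingredients of this lemma are known. Part (i) follows the locally dense constructions of Micciancio [22] and of Bennett and Peikert [23]. Part (ii) uses the distance argument for expander codes [24]. Both use the isolation lemma [25].

## 3.2 Lifting a seed

Let $\mathcal P_T$ be the space of functions on $\{0,1\}^N$ given by polynomials of degree at most $T$. Write $z=(1,z_1,\dots,z_N)$ for the vector of coordinate functions. For a linear functional $L$ on $\mathcal P_T$ and $f\in\mathcal P_{T-1}$, let $L(fz)\in\mathbb R^{N+1}$ be obtained by applying $L$ to each coordinate of $fz$. Define

$$V_T=\{L:\ L(fz)\in\mathcal C\ \text{ for all }f\in\mathcal P_{T-1}\}.$$

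Such functionals appear as designs in proof complexity [26].

The evaluation $L^*(f)=f(z^*)$ belongs to $V_T$. Call $L\in V_T$ *spurious* if it is not a multiple of $L^*$. Equivalently, $L(f)\ne0$ for some $f$ with $f(z^*)=0$.

**Lemma 3.2.** *Assume [S0]. If $T\ge2$ and $L\in V_T$ is spurious, then*

$$U_L=\{L(fz):\ f\in\mathcal P_{T-1},\ f(z^*)=0\}$$

*is a subspace of $\mathcal C$ of dimension at least two.*

To use the lemma, we construct a random linear form that is more likely to vanish at $z^*$ than on any given plane in $\mathcal C$. Multiplying a spurious functional by such a form leaves it spurious unless the form vanishes on $U_L$. The advantage therefore compounds over a product of $T$ forms.

Each observation in our sample will correspond to a sum $f$ of such products. It is an outlier exactly when $f(z^*)\ne0$, which is rare. On the other hand, a spurious functional almost never vanishes at $f$, and this leads to general position.

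**Proposition 3.3.** *For each $\kappa>0$ there are $\tau>0$ and a randomized algorithm with the following property. Its input is a seed of spread $\kappa$ and bit length $s$, with integers $1\le T\le N$ and $R\ge2$. Its output is a sample with*

$$p=2\sum_{j=0}^T\binom Nj,\qquad n=Rp.$$

*With probability at least $2/3$, condition [X0] holds and there is $\beta_0\in\{0,1\}^p$ that fits all but a fraction*

$$700\,\tau^{-1}e^{-\tau T/2}\log R \tag{2}$$

*of the observations exactly. This $\beta_0$ has at most $(\omega+1)^T$ nonzero entries, and it determines $z^*$. Constructing the sample and computing $z^*$ from $\beta_0$ take time $O((n+s)^{K_0})$. The exponent $K_0$ is absolute, and the implied constant depends only on $\kappa$.*

# 4 Properties of fast estimators

## 4.1 Exact Fit

**Theorem 4.1.** *Fix $\epsilon\in(0,1/4]$ and integers $R\ge2$, $r\ge2$ and $K\ge1$.*

*i) Under [C0], no polynomial-time algorithm recovers all binary $\epsilon$-samples with $n=Rp$ and $p$ sufficiently large. For any fixed $\nu>0$, this remains true if $\beta_0$ has at most $p^\nu$ nonzero entries.*

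*ii) Under [C1], there is $c=c(\epsilon,R)>0$ such that no algorithm with running time $2^{p^c}\ell^{O(1)}$ recovers all binary $\epsilon$-samples with $n=Rp$ and $p$ sufficiently large.*

*iii) Under [C1], there is $c=c(r,K)>0$ such that no algorithm with running time $O(\ell^K)$ recovers all binary $p^{-c}$-samples with $n=p^r$ and $p$ sufficiently large.*

Under [X0] the columns of $X$ span a code of minimum distance $n-p+1$, the largest possible. Part (i) thus concerns decoding at an arbitrarily small fixed fraction of the minimum distance.

## 4.2 Breakdown Point

Suitably tuned S-estimators have breakdown point about $(1-p/n)/2$ at every sample satisfying [X0] (see [19]). The next theorem shows that no fast equivariant estimator retains any fixed part of this guarantee.

**Theorem 4.2.** *Let $\hat\beta$ be equivariant and computable in polynomial time.*

*i) Under [C0], for every $\epsilon>0$ and integer $R\ge2$, there are samples $Z$ satisfying [X0], with $n=Rp$ and $p$ arbitrarily large, such that*

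$$\epsilon^*(\hat\beta;Z)<\epsilon.$$

*ii) Under [C1], for every integer $r\ge2$ there are $c>0$ and samples $Z$ satisfying [X0], with $n=p^r$ and $p$ arbitrarily large, such that*

$$\epsilon^*(\hat\beta;Z)<p^{-c}.$$

*In both cases $Z=(X,X\beta_0)$ is noiseless, and only responses need to be replaced.*

The theorem makes no reference to an objective function. It covers any combination of principal sensitivity components, reweighting and selection by a robust scale, provided the whole procedure is equivariant and runs in polynomial time. Together with Lemma 2.1, part (ii) shows that the best guarantee within a given polynomial time budget, large enough to run the estimator of Section 2.2, lies between two negative powers of $p$.

Noise does not remove the difficulty if the robustness guarantee is quantitative. Let $u\in[-1,1]^n$ be any error vector that can be generated in polynomial time. Given a binary $\epsilon$-sample of length $\ell$, suppose an estimator applied to $(X,My+u)$ has coordinatewise error at most $2^{\ell^K}$ for every $M$. Taking $M=3\cdot2^{\ell^K}$, dividing by $M$ and rounding would recover $\beta_0$.

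## 4.3 Penalized Estimators

PENSE is not equivariant, and without equivariance boundedness costs nothing: the estimator that always returns zero never breaks down. The useful question is whether a fast estimator can always do noticeably better than zero.

**Theorem 4.3.** *Assume [C0], and fix $\epsilon\in(0,1/4]$ and an integer $R\ge4$.*

*i) For $0<\theta<1$, no deterministic polynomial-time algorithm returns, on every $\epsilon$-sample with $n=Rp$, a vector $\hat\beta$ with*

$$\|X(\hat\beta-\beta_0)\|_2\le\theta\|X\beta_0\|_2.$$

*ii) Fix $\alpha\in[0,1]$, $\delta\in(\epsilon,1/2]$ and an integer $K\ge1$. No polynomial-time algorithm, given any $\epsilon$-sample with $n=Rp$ and any rational $\lambda>0$, returns with probability at least $1/2$ a vector $\hat\beta$ with*

$$\mathcal L_{\rm PS}(\hat\beta)\le2^{n^K}\inf_\beta\mathcal L_{\rm PS}(\beta).$$

Part (i) includes procedures that choose their penalty from the data. Part (ii) shows that no polynomial-time scheme of cold and warm starts always comes close to the global minimum. Its proof uses a very small $\lambda$, so it says nothing about heavily penalized fits.

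## 4.4 Scatter Matrices

A scatter estimator $S$ is affine equivariant if mapping each data point $x$ to $Gx+g$, with $G$ invertible, changes $S$ to $GSG^\intercal$. Here our result needs an explicit, though very generous, bound in the definition of breakdown.

**Theorem 4.4.** *Assume [C0], and fix $\epsilon>0$ and integers $R\ge2$ and $K\ge1$. No affine equivariant scatter estimator $S$ has both of the following properties.*

*i) Its entries can be computed within $2^{-t}$ in time polynomial in $t$ and the input length.*

*ii) Let $Z$ be any rational sample of length $\ell$, with $n=R(d+1)$ points in $\mathbb R^d$ of which every $d+1$ are affinely independent. After any replacement of at most $\epsilon n$ points, all eigenvalues of $S$ lie in $[2^{-\ell^K},2^{\ell^K}]$.*

# 5 Conclusions

Classical high-breakdown theory promises protection at every design in general position. We have shown that, unless NP ⊆ BPP, no polynomial-time equivariant regression estimator keeps this promise for any fixed fraction of outliers. The same samples defeat polynomial-time approximation of the PENSE objective at small penalty levels.

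These are worst-case statements as $p$ grows, and the hard designs are highly structured. They do not conflict with the good performance of existing algorithms on real data. They do show that a dimension-free guarantee for a fast starting procedure must assume more about the design than general position.

The exponent in Theorem 4.2(ii) is small and depends on the running time. It remains open whether some polynomial-time equivariant estimator guarantees a breakdown point of $p^{-c}$ with $c<1$.

# 6 Technical Appendix

## 6.1 Initial Estimator

*Proof of Lemma 2.1.* Equivariance and the running time are clear. Replace at most $R-1\le n/4$ observations. One block is intact, and its fit is one of $R$ vectors determined by the original sample. Its absolute residuals on the unchanged rows are at most a constant $B$ that depends only on that sample.

The selected fit therefore has at least $3n/4$ absolute residuals at most $B$. At least $n/2\ge p$ of them belong to unchanged rows. By [X0], the selected fit is bounded. □

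## 6.2 Seeds

We need two published results. The first is Micciancio's probabilistic version of Sauer's lemma [22], with its error parameter set to $1/12$.

**Lemma 6.1.** *Let $\mathcal Z\subseteq\{0,1\}^N$ consist of vectors with exactly $\omega$ ones, and suppose $|\mathcal Z|\ge\omega!\,N^{48k\sqrt\omega}$. Let $\Pi\in\{0,1\}^{k\times N}$ have independent entries, each equal to one with probability $1/(4\omega k)$. Then $\{0,1\}^k\subseteq\Pi\mathcal Z$ with probability at least $1/2$.*

The second is the isolation lemma of Mulmuley et al. [25].

**Lemma 6.2.** *Let $\mathcal F\subseteq\{0,1\}^N$ be nonempty, and let $\xi$ be uniform on $\{1,\dots,2N\}^N$. With probability at least $1/2$, the function $v\mapsto\xi^\intercal v$ has a unique minimizer on $\mathcal F$.*

*Proof of Lemma 3.1(i).* Put $\omega=(192k)^2$ and $h=\omega/12$, and choose a prime $N\in[\omega^{j_0},2\omega^{j_0}]$. Let $H$ be the $h\times N$ matrix whose $(j,i)$ entry is the residue of $i^{j-1}$ modulo $N$, taken in $\{0,\dots,N-1\}$. Any $h$ columns have a nonzero Vandermonde determinant modulo $N$, so they are independent over $\mathbb R$. Hence every nonzero vector in $\ker H$ has more than $\omega/12$ nonzero entries.

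Draw $v^0$ uniformly from the vectors in $\{0,1\}^N$ with $\omega$ ones. Set $\sigma=Hv^0$ and $\mathcal Z=\{v\in\{0,1\}^N:Hv=\sigma\}$. The first row of $H$ consists of ones, so every member of $\mathcal Z$ has $\omega$ ones.

There are at most $N^{2h}$ possible values of $\sigma$. Thus, with probability at least $1-N^{-h}\ge1/2$,

$$|\mathcal Z|\ge\binom N\omega N^{-3h}\ge\omega!\,(N/\omega^2)^\omega N^{-\omega/4}\ge\omega!\,N^{\omega/4}=\omega!\,N^{48k\sqrt\omega}.$$

Draw $\Pi$ and $\xi$ as in Lemmas 6.1 and 6.2. For each $\theta\in\{0,\dots,2N^2\}$, list the subspace

$$\mathcal C=\{(u_0,v):\ Hv=u_0\sigma,\ \ A\Pi v=u_0b,\ \ \xi^\intercal v=u_0\theta\}.$$

Each of these satisfies [S1] with $\kappa=1/12$.

Suppose the clause system has a binary solution. With probability at least $1/8$, the set $\mathcal F=\{v\in\mathcal Z:A\Pi v=b\}$ is nonempty and $\xi^\intercal v$ has a unique minimizer $v^*$ on it. For $\theta=\xi^\intercal v^*$, condition [S0] holds with $z^*=(1,v^*)$. The vector $\Pi v^*$ is a nonnegative integer solution of the clause system, so it is binary. □

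*Proof of Lemma 3.1(ii).* Let $h=\lceil\eta k\rceil$ and $\kappa=\eta^2/(12e^3)$. Form an $h\times k$ matrix $H$ with independent columns, each a sum of four independent uniformly chosen coordinate vectors.

Suppose a vector in $\ker H$ has support of size $j$, with $1\le j\le\kappa k$. No row can be chosen exactly once by the $4j$ draws in those columns, so these draws lie in a set of $2j$ rows. The probability that this happens for some support of size $j$ is at most

$$\binom kj\binom h{2j}\Big(\frac{2j}h\Big)^{4j}\le\Big(\frac{4e^3kj}{h^2}\Big)^j\le3^{-j}.$$

Hence, with probability at least $1/2$, every nonzero vector in $\ker H$ has more than $\kappa k$ nonzero entries.

For binary $v$, the vector $Hv$ has nonnegative integer entries with sum at most $4k$. The number of such vectors $\sigma$ is

$$\binom{4k+h}h\le(5e/\eta)^{\eta k+1}.$$

Draw $\xi$ as in Lemma 6.2. For every such $\sigma$ and every $\theta\in\{0,\dots,2k^2\}$, list

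$$\mathcal C=\{(u_0,v):\ Hv=u_0\sigma,\ \ Av=u_0b,\ \ \xi^\intercal v=u_0\theta\}.$$

If binary solutions exist, then with probability at least $1/2$ a unique one, $v^*$, minimizes $\xi^\intercal v$. When both events occur, the choice $\sigma=Hv^*$, $\theta=\xi^\intercal v^*$ gives a seed. □

## 6.3 Lifting a Seed

*Proof of Lemma 3.2.* For $i\ge1$, put $w_i=z_i$ if $z_i^*=0$ and $w_i=1-z_i$ if $z_i^*=1$. Then $w=(1,w_1,\dots,w_N)=\Phi z$ for an invertible linear map $\Phi$. This map permutes the Boolean points and sends $z^*$ to $(1,0,\dots,0)$.

Write $w_J=\prod_{i\in J}w_i$. The functions $w_J$ with $1\le|J|\le T$ span the members of $\mathcal P_T$ that vanish at $z^*$. For $1\le|J|\le T-1$, define $u^J=L(w_Jw)\in\Phi U_L$. Since $w_i^2=w_i$,

$$u_0^J=L(w_J),\qquad u_i^J=L(w_{J\cup\{i\}})\quad(i\ge1).$$

In particular,

$$u_i^J=u_0^J\qquad\text{whenever }i\in J. \tag{3}$$

As $L$ is spurious, $L(w_S)\ne0$ for some $S$ with $1\le|S|\le T$. Because $T\ge2$, we can write $S=J\cup\{i\}$ with $1\le|J|\le T-1$, allowing $i\in J$. Thus $u:=u^J\ne0$ for this $J$.

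Suppose $\dim U_L=1$, so that every $u^{J'}$ is a multiple of $u$. We claim that every nonzero coordinate $u_i$, $i\ge1$, equals $u_0$. For $i\in J$ this is (3). For $i\notin J$, choose $j\in J$ and put $J'=(J\setminus\{j\})\cup\{i\}$. Then

$$u_j^{J'}=L(w_{J\cup\{i\}})=u_i\ne0,$$

so $u^{J'}$ is a nonzero multiple of $u$. By (3), $u_i^{J'}=u_0^{J'}$, and therefore $u_i=u_0$. This proves the claim.

It follows that $u_0\ne0$ and that $u/u_0$ is a Boolean point in $\Phi\mathcal C$. By [S0], $u/u_0=(1,0,\dots,0)$. But (3) gives $u_j=u_0\ne0$ for $j\in J$, a contradiction. □

We next construct the random linear form.

**Lemma 6.3.** *For each $\kappa>0$ there is a rational $\tau\in(0,1)$ with the following property. From $N$ and $\omega$ one can sample, in polynomial time, an integer vector $a\in\mathbb Z^{N+1}$ with entries bounded in terms of $\kappa$, such that for every seed $(N,\omega,\mathcal C)$ of spread $\kappa$,*

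$$\mathbb P(a^\intercal z^*=0)\ge\tau,\qquad\mathbb P(a\perp U)\le\tau/2$$

*for each subspace $U\subseteq\mathcal C$ of dimension at least two.*

*Proof.* Choose a positive integer $t$ with $2e^{-\kappa t}\le1/(1024t^2)$. Put $Q=32t$ and $\tau=1/(8tQ)$. Then $Q^{-2}=\tau/4$ and $2e^{-\kappa t}\le\tau/4$.

Let $I_1,I_2$ be independent subsets of $\{1,\dots,N\}$, each containing every index independently with probability $\min(1,t/\omega)$. Put $I=I_1\cup I_2$. Given $I$, choose the entries of $a$ independently:

- $a_i$ is uniform on $\{0,\dots,Q-1\}$ for $i\in I$;
- $a_i=0$ for the other $i\ge1$;
- $-a_0$ is uniform on $\{0,\dots,4tQ-1\}$.

The expected number of $i\in I$ with $z_i^*=1$ is at most $2t$. With probability at least $1/2$ there are at most $4t$ of them, and then $0\le\sum_{i\ge1}a_iz_i^*<4tQ$. In that case $a_0$ cancels the sum with probability $1/(4tQ)$. This proves the first bound.

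For the second we may assume $\dim U=2$. Fix a nonzero vector in $U_0=\{u\in U:u_0=0\}$. By [S1], $I_1$ misses its support with probability at most $e^{-\kappa t}$. Otherwise, the vectors of $U_0$ that vanish on $I_1$ form a space of dimension at most one. If this space is nonzero, apply the same argument to it with $I_2$. So, except with probability $2e^{-\kappa t}$, no nonzero vector of $U$ vanishes on $I\cup\{0\}$.

On this event, $U$ projects bijectively onto some two coordinates in $I\cup\{0\}$. Given the other entries of $a$, at most one choice of these two entries makes $a\perp U$. Hence $\mathbb P(a\perp U)\le2e^{-\kappa t}+Q^{-2}\le\tau/2$. □

**Lemma 6.4.** *Let $g=\prod_{j=1}^T(a^{(j)})^\intercal z$, where the $a^{(j)}$ are independent copies of $a$. For every spurious $L\in V_T$,*

$$\mathbb P(g(z^*)\ne0)\le q_0:=(1-\tau)^T,\qquad\mathbb P(L(g)\ne0)\ge q_1:=\frac\tau2\Big(1-\frac\tau2\Big)^{T-1}.$$

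*Moreover, $q_0/q_1\le2\tau^{-1}e^{-\tau T/2}$.*

*Proof.* The first bound follows from independence, and the last from $1-\tau\le(1-\tau/2)^2$. We prove the second by induction on $T$.

If $T=1$, the vector $u=L(z)\in\mathcal C$ is not a multiple of $z^*$, and $L(g)=a^\intercal u$. Applying Lemma 6.3 to $U=\operatorname{span}(u,z^*)$ gives

$$\mathbb P(a^\intercal u\ne0)\ge\mathbb P(a^\intercal z^*=0)-\mathbb P(a\perp U)\ge\tau/2.$$

If $T\ge2$, write $a=a^{(T)}$ and define $L_a(f)=L((a^\intercal z)f)=a^\intercal L(fz)$ for $f\in\mathcal P_{T-1}$. Then $L_a\in V_{T-1}$, and $L_a$ is spurious exactly when $a\not\perp U_L$. By Lemmas 3.2 and 6.3, this has probability at least $1-\tau/2$. Condition on $a$ and apply the induction hypothesis to $L_a$ and the remaining factors. □

## 6.4 General Position

*Proof of Proposition 3.3.* Let $D=\dim\mathcal P_T$, so that $p=2D$ and $D\ge\max(N,2^T)$.

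*Coordinates.* Let $V^0=\{L\in V_T:L(1)=0\}$ and $p_0=\dim V^0<D$. Gaussian elimination gives distinct multilinear monomials $z_{S_1},\dots,z_{S_{p_0}}$ and a basis $L_1,\dots,L_{p_0}$ of $V^0$ with $L_j(z_{S_l})=\mathbf 1\{j=l\}$. It also gives $L_0\in V_T$ with $L_0(1)=1$ and $L_0(z_{S_l})=0$ for all $l$. Then

$$L^*=L_0+\sum_{j=1}^{p_0}\beta_jL_j,\qquad\beta_j=\prod_{i\in S_j}z_i^*\in\{0,1\}. \tag{4}$$

By [S0], at most $(\omega+1)^T$ of the $\beta_j$ are nonzero. They determine $z_i^*=L^*(z_i)$. Every nonzero element of $V^0$ is spurious, because $L^*(1)=1$.

*Observations.* Put $G=2\cdot10^4R^2$, and choose an integer $m$ between $q_1^{-1}\log G$ and $2q_1^{-1}\log G$. For $i=1,\dots,n$, let

$$f_i=\sum_{l=1}^m\chi_{il}\,g_{il},$$

where the $g_{il}$ are copies of $g$ from Lemma 6.4, the $\chi_{il}$ are uniform on $\{1,\dots,G\}$, and all are independent. Define $y_i=L_0(f_i)$, and let $X^0$ be the $n\times p_0$ matrix with entries $-L_j(f_i)$.

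By (4), the $i$-th residual at $(\beta_j)$ equals $f_i(z^*)$. It is nonzero with probability at most

$$mq_0\le4\tau^{-1}e^{-\tau T/2}\log G.$$

Since $\log G\le17\log R$, Markov's inequality shows that the fraction of nonzero residuals is at most (2), except with probability $1/10$.

*Rank.* For any fixed nonzero $L\in V^0$, Lemma 6.4 gives

$$\mathbb P(L(f_i)=0)\le(1-q_1)^m+\frac1G\le\frac2G=:\zeta.$$

Fix $p$ rows of $X^0$ and reveal them one at a time. While their rank is below $p_0$, some nonzero $\gamma\in\mathbb R^{p_0}$ is orthogonal to all revealed rows. Applying the last bound to $L=\sum_j\gamma_jL_j$, the next row fails to increase the rank with conditional probability at most $\zeta$.

If the final rank is below $p_0$, at least $p/2$ such failures have occurred. This has probability at most $2^p\zeta^{p/2}$. So every set of $p$ rows has rank $p_0$, except with probability

$$\binom np2^p\zeta^{p/2}\le\big(2eR\sqrt\zeta\big)^p=(2e/100)^p\le1/10.$$

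*Completing the design.* Append $p-p_0\ge1$ columns with independent entries uniform on $\{1,\dots,10p2^n\}$, and give them coefficient zero. On the event just described, every $p\times p$ minor is a nonzero polynomial of degree at most $p$ in the new entries, since independent columns can be completed to a basis.

By the Schwartz–Zippel lemma, each minor vanishes with probability at most $2^{-n}/10$. Thus all minors are nonzero, except with probability $1/10$. Finally, divide each observation, including its response, by its entry in the last column, and move that column to the front. This preserves the zero residuals and the nonzero minors, so [X0] holds. The total failure probability is at most $3/10$.

*Running time.* The space $V_T$ is described by at most $Ds$ equations in $D$ unknowns. We have $q_1^{-1}\le2^{T+1}/\tau\le2D/\tau$. Each $g_{il}$ is expanded in the monomial basis with $O(TND)$ operations on integers of $O(T\log(2N))$ bits. The appended entries have $O(n)$ bits. As $T\le N\le D\le n$, every step is polynomial in $n+s$ with an absolute exponent. □

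## 6.5 Exact Fit

*Proof of Theorem 4.1.* In each part, suppose the algorithm exists. Given a clause system, form the list in Lemma 3.1 and apply the construction of Proposition 3.3 to each triple, skipping those for which $L_0$ does not exist. Run the algorithm on each sample, stopping it at its time bound. Convert its output into a candidate solution and check that candidate.

This procedure never accepts an unsatisfiable formula. If (2) is at most the tolerated fraction, it finds a solution of a satisfiable one with probability at least $\frac18\cdot\frac23\cdot\frac12$. A constant number of repetitions raises this to $2/3$. Since $p\ge k$, small values of $p$ arise only for bounded $k$, where exhaustive search suffices. It remains to choose the parameters.

(i) Use Lemma 3.1(i) with $j_0>1/\nu$, and a constant $T$ for which (2) is at most $\epsilon$. Then $n\le2R(N+1)^T$ is polynomial in $k$. Also $p\ge(\omega^{j_0}/T)^T$, so $(\omega+1)^T\le p^\nu$ for large $k$. The procedure runs in polynomial time, contradicting [C0].

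For the other two parts we use the sparsification lemma [20]. It implies that [C1] remains true, with a smaller constant, when the number of variables is replaced by the number of variables plus clauses. Hence, for some $c_0>0$, clause systems cannot be decided in randomized time $O(2^{c_0k})$.

(ii) Use Lemma 3.1(ii) with $\eta$ so small that $(5e/\eta)^\eta\le2^{c_0/2}$. Choose a constant $T$ as in (i) and put $c=1/(2T)$. Then $p\le2(k+1)^T$ and $p^c=O(\sqrt k)$. The total time is $2^{c_0k/2+o(k)}$, a contradiction.

(iii) Here we let the degree grow with $k$, as in birthday repetition arguments [27]. Use Lemma 3.1(ii), with $T=\lceil\eta k\rceil$ and ratio $n/p=p^{r-1}$. Then $p\le2(e/\eta)^{\eta k+1}$, and the total time is at most

$$(5e/\eta)^{\eta k(1+rKK_0)}\,k^{O(1)}.$$

Choose $\eta$ so small that this is $O(2^{c_0k/2})$. This fixes $\kappa$ and $\tau$. For large $k$ we have $p\le2^{k+1}\le e^k$, so $e^{-\tau T/2}\le p^{-\tau\eta/2}$. Hence (2) is at most $p^{-c}$ for large $k$, where $c=\tau\eta/4$. With this $c$ we again contradict [C1]. □

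## 6.6 Breakdown Point, Penalized Estimators and Scatter

The first proof uses the classical link between breakdown and exact fit [19].

*Proof of Theorem 4.2.* For (i) we may assume $\epsilon\le1/4$. By Theorem 4.1(i), there are binary $\epsilon$-samples with $n=Rp$ and $p$ arbitrarily large on which $\hat\beta(X,y)\ne\beta_0$. Otherwise, rounding an approximation of $\hat\beta$ would recover them all.

For such a sample write $y=X\beta_0+e$. By (1),

$$\hat\beta(X,X\beta_0+te)=\beta_0+t\big(\hat\beta(X,y)-\beta_0\big),$$

which is unbounded as $t\to\infty$. These data differ from $Z=(X,X\beta_0)$ in at most $\epsilon n$ responses, so $\epsilon^*(\hat\beta;Z)<\epsilon$. Part (ii) follows in the same way from Theorem 4.1(iii). □

*Proof of Theorem 4.3.* We show that either algorithm would recover all binary $\epsilon$-samples with $n=Rp$. By Cramer's rule and [X0], we can compute an integer $B$, of bit length polynomial in $\ell$, such that

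$$\|\gamma\|_\infty\le B\max_{i\in I}|x_i^\intercal\gamma|,\qquad\|X\gamma\|_2\le B\|\gamma\|_\infty \tag{5}$$

for every $\gamma$ and every set $I$ of $p$ rows.

(i) Start from $\beta^{(0)}=0$. Apply the algorithm to $(X,y-X\beta^{(j)})$, which is an $\epsilon$-sample with coefficient vector $\beta_0-\beta^{(j)}$. Round the output to a fixed rational grid of mesh at most $(1-\theta)/(4B^2)$, and add it to $\beta^{(j)}$ to get $\beta^{(j+1)}$.

The errors $E_j=\|X(\beta^{(j)}-\beta_0)\|_2$ satisfy $E_0\le B$ and $E_{j+1}\le\theta E_j+(1-\theta)/(4B)$. By (5),

$$\|\beta^{(j)}-\beta_0\|_\infty\le\theta^jB^2+1/4.$$

The iterates are bounded and lie on the grid, so they have polynomial bit length. After $O(\log B)$ steps, rounding gives $\beta_0$.

(ii) Choose a rational $s>0$ with $Bc_\rho s\le1/3$, and put $\lambda=s^2/(2p\,2^{n^K})$. Both can be taken of polynomial bit length. Since $\epsilon<\delta$, we have $\hat\sigma(\beta_0)=0$ and $\mathcal L_{\rm PS}(\beta_0)\le\lambda p$. A successful output therefore satisfies $\hat\sigma(\hat\beta)<s$.

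It follows that at most $\delta n$ of its absolute residuals are $c_\rho s$ or larger. So at least $(1-\delta-\epsilon)n\ge n/4\ge p$ uncontaminated rows satisfy $|x_i^\intercal(\hat\beta-\beta_0)|<c_\rho s$. By (5), $\|\hat\beta-\beta_0\|_\infty\le1/3$, and rounding gives $\beta_0$.

Both conclusions contradict Theorem 4.1(i). □

*Proof of Theorem 4.4.* We may assume $\epsilon\le1/4$. Take a binary $\epsilon$-sample with $n=Rp$ and $p\ge3$. Write $x_i=(1,w_i,u_i)$ with $u_i\in\mathbb Q$, and correspondingly $\beta_0=(\mu,\gamma,\vartheta)$. We try all four values of $(\mu,\vartheta)$ and check each final answer by counting zero residuals, so we may assume they are known.

By [X0], the points $(w_i,u_i)\in\mathbb R^{p-1}$ satisfy the hypothesis of (ii). Let $\ell$ be their bit length, $B=2^{\ell^K}$ and $M=8B^2$. Let $S'$ be the value of the estimator at the points $(w_i,u_i+Me_i)$. Its eigenvalues lie in $[B^{-1},B]$.

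We can form the points

$$\big(w_i,\ u_i+M(y_i-\mu-\vartheta u_i)\big)=\big(w_i,\ u_i+Me_i+M\gamma^\intercal w_i\big).$$

Let $S''$ be the value of the estimator at these points. By affine equivariance, $S''_{ww}=S'_{ww}$ and $S''_{wu}=S'_{wu}+MS'_{ww}\gamma$. Hence

$$\big\|M^{-1}(S''_{ww})^{-1}S''_{wu}-\gamma\big\|_2\le B^2/M=1/8.$$

The norms of $S''$ and $(S''_{ww})^{-1}$ are at most exponential in a polynomial of $\ell$. Polynomially many bits of $S''$ therefore suffice to find $\gamma$ by rounding, which contradicts Theorem 4.1(i). □
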